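# Minimax Principal Components Analysis of Randomly Sampled Functions as the Noise Vanishes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We observe $n$ independent centered curves with $m\ge2$ sub-Gaussian derivatives. Each is measured at its own $p\ge 2$ uniform random points, with Gaussian noise of known standard deviation $\sigma\in[0,1]$. For fixed $q$ and under an eigengap condition, we determine the order of the minimax risk for the span of the first $q$ eigenfunctions, uniformly in $n$, $p$ and $\sigma$. With two points per curve the risk is of order $n^{-2m/(2m+1)}$, even without noise. With a fixed number $p\geq3$ of points, the problem has an effective noise variance of order $\sigma$, rather than $1+\sigma^2$ or $\sigma^2$, up to an explicit logarithm. Without noise, three points give the rate $\log n/n$ and four give $1/n$.

When the curves lie in a space of dimension $q$, the same rates hold for $p<q$. For $p>q$, with $p$ at most polynomial in $n$, the risk falls to $(\sigma^2/np)^{2m/(2m+1)}+(np)^{-2m}$. In this finite dimensional model our bounds differ by at most a factor $\log n$ when $p=q\ge3$, and the case $p=q=2$ is left open.

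**Key words:** functional principal components, unbalanced data, minimax rates, small noise, divided differences, determinants.

## 1 Introduction

This paper determines how accurately the principal components of a smooth random function can be estimated, as a joint function of the number $n$ of curves, the number $p$ of design points per curve and the noise level $\sigma\le 1$.

Besse *et al.* (1997) proposed a smoothed Principal Components Analysis (PCA) for unbalanced data, in which each curve has its own design points. In their model the curves lie in an unknown $q$-dimensional space $E_q$ of functions with $m$ derivatives. Cardot (2000) studied this method on a common grid and obtained a mean integrated square error (MISE) of order $1/n$ with $p\approx\sqrt n$. This is the rate for fully observed curves (Dauxois *et al.* 1982). His heuristic expansions show that the benefit of smoothing depends on both $p$ and $\sigma$, but $\sigma$ does not appear in his rates.

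The role of $p$ is now well understood. Put $\beta=2m/(2m+1)$. For random designs with $p$ bounded, Hall *et al.* (2006) showed that $n^{-\beta}$ is the optimal rate for eigenfunctions; their lower bound assumes a nonzero noise variance. Paul & Peng (2009) and Cai & Yuan (2010) obtained related results. Zhou *et al.* (2025) and Yan & Yao (2026) treat eigenfunctions of growing index, and the latter give matching bounds from sparse to dense designs. For a fixed index their rate is $(np)^{-\beta}+n^{-1}$. On a common grid a further error of order $p^{-2m}$ is unavoidable (Amini & Wainwright 2012, Belhakem *et al.* 2025, Bourarach *et al.* 2026).

The random design rates above treat $\sigma$ as a constant. One might expect nothing to be gained from accurate measurements, since the products of observations on which covariance estimates are built have variance of order one even if $\sigma=0$. We show that this is true for two points per curve and false for three or more. In the finite dimensional model, with $p$ fixed, the minimax risk for $E_q$ has the following order, up to logarithmic factors in the second line only.

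| points per curve | minimax risk |
|---|---|
| $p=2<q$ | $(1/n)^{\beta}$ |
| $3\le p\le q$ | $(\sigma/n)^{\beta}+n^{-1}$ |
| $p\ge q+1$ | $(\sigma^2/n)^{\beta}+n^{-2m}$ |

We identify the logarithmic factors when $p\ne q$. Without the assumption of finite dimension, we obtain the exact order for every $p\ge2$, bounded or not.

Several ingredients come from other fields. Interpolation from neighbouring points is used as a control variate in Monte Carlo integration (Leluc *et al.* 2025). The role of $q+1$ entries per column is known in exact matrix completion (Pimentel-Alarcón *et al.* 2016). Our second estimate combines alternating regressions on fresh samples (Jain *et al.* 2013), the unbiasedness of least squares under determinantal weights (Dereziński *et al.* 2022) and the multilevel scheme of Krieg (2019). The lower bounds use Assouad's method. Their main difficulty is to find perturbations that clusters of nearby design points do not reveal.

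Section 2 describes the model and two estimates. Section 3 states the rates, and section 4 deduces the number of design points needed to reach the rate $1/n$. All proofs are in section 5.

## 2 Model and estimation

### 2.1 Notations

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$, and $f\otimes g$ for the operator $\langle f,\cdot\rangle g$. For a vector of functions, $\|f\|^2=\sum_l\|f_l\|^2$. For operators and matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\mathcal H}$ the Hilbert-Schmidt norm. The Euclidean norm is $|\cdot|$, and $f[t_0,\dots,t_k]$ is a divided difference.

Fix integers $m\ge2$ and $q\ge1$. Let $\mathcal S_j$ be the space of piecewise polynomials of degree less than $m$ on the $2^j$ dyadic intervals of length $2^{-j}$. Let $\Pi_j$ be the orthogonal projection onto $\mathcal S_j$ and $K_j$ its kernel. If $T$ is uniform on $[0,1]$, then

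$$\|f-\Pi_jf\|\le C2^{-jm}\|f^{(m)}\|,\qquad \|K_j(\cdot,t)\|^2\le C2^j,\qquad \mathbb E[f(T)K_j(\cdot,T)]=\Pi_jf. \tag{1}$$

We use the orthonormal basis $\mathcal B_J$ of $\mathcal S_J$ due to Alpert (1993). It contains $m$ polynomials, to which we assign the width $h=1$. For each dyadic interval of width $h>2^{-J}$, it also contains $m$ functions supported on that interval and orthogonal to all polynomials of degree less than $m$.

Positive constants $c,C$ depend only on $m$, $q$ and the constants $L,A$ introduced below. The symbol $\asymp$ denotes equality up to such constants.

### 2.2 Model

Let $Z_1,\dots,Z_n$ be independent copies of a centered random function $Z$. We observe the $T_{ij}$ and

$$Y_{ij}=Z_i(T_{ij})+\sigma\epsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,p.$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Gamma=\mathbb E(Z\otimes Z)$. We make three assumptions.

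$(\mathbf A_1)$ The $T_{ij}$ are uniform on $[0,1]$, the $\epsilon_{ij}$ are standard normal, and all the $T_{ij},\epsilon_{ij},Z_i$ are independent.

$(\mathbf A_2)$ The paths of $Z$ belong to $C^m[0,1]$, and $(\mathbb E|Z^{(k)}(t)|^\alpha)^{1/\alpha}\le L\sqrt\alpha$ for all $t$, all $0\le k\le m$ and all $\alpha\ge2$.

$(\mathbf A_3)$ $\lambda_q-\lambda_{q+1}\ge1/L$.

Let $E_q$ be the span of the first $q$ eigenfunctions and $P$ the projection onto it. Denote by $\mathcal C_\infty$ the class of laws of $Z$ satisfying $\mathbf A_2$ and $\mathbf A_3$. The subclass $\mathcal C_q$ on which $\lambda_{q+1}=0$ is the finite dimensional model. The minimax risks are

$$R_\infty=\inf_{\widehat P}\sup_{\mathcal C_\infty}\mathbb E\|\widehat P-P\|_{\mathcal H}^2,\qquad R_q=\inf_{\widehat P}\sup_{\mathcal C_q}\mathbb E\|\widehat P-P\|_{\mathcal H}^2 .$$

Throughout, $n\ge2$, $p\ge2$, $0\le\sigma\le1$, and $L$ exceeds a constant $L_0(m,q)$. Estimates may depend on $m,q,L,\sigma$.

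Put $r=\min(p-2,m)$. The *effective noise variance* is

$$v=1\quad\text{if }p=2,\qquad v=\sigma^2+\frac{\sigma p^{-r}}{\log^{r-1}\big(e+1/(\sigma p^r)\big)}\quad\text{if }p\ge3, \tag{2}$$

where $v=0$ if $p\ge3$ and $\sigma=0$. The corresponding rate is

$$\rho=\Big(\frac v{np}\Big)^{\beta}+\frac{1+\mathbb 1_{\{p=3\}}\log n}{n}. \tag{3}$$

### 2.3 Construction of the estimates

Half of the curves give a preliminary estimate and the other half improve it. We write as if each half contained $n$ curves, which only affects constants. If $q$ functions are linearly dependent, their "span" means a $q$-dimensional space containing them.

**Preliminary estimate.** Take $2^j\asymp n^{1/4}$, and let $\widetilde\Gamma$ be the symmetric part of

$$\frac1n\sum_{i}Y_{i1}Y_{i2}\,K_j(\cdot,T_{i1})\otimes K_j(\cdot,T_{i2}).$$

Let $\widetilde\phi=(\widetilde\phi_1,\dots,\widetilde\phi_q)$ be orthonormal eigenfunctions for its $q$ largest eigenvalues, and let $\widetilde P$ project onto their span.

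**First estimate: local differences.** We estimate $\Gamma\widetilde\phi=\mathbb E[\langle Z,\widetilde\phi\rangle Z]$. The last point of curve $i$ gives $W_i=\widetilde\phi(T_{ip})Y_{ip}$, which is unbiased for $\langle Z_i,\widetilde\phi\rangle$. The other points give unbiased estimates $U_{iw}$ of $\langle Z_i,w\rangle$, defined below. With $2^J\asymp\min\{n,(np/v)^{1/(2m+1)}\}$, let $\widehat P^{(1)}$ project onto the span of the coordinates of

$$\widehat g=\sum_{w\in\mathcal B_J}\Big(\frac1n\sum_iW_iU_{iw}\Big)w .$$

From the first $p-1$ points of a curve, form $r+1$ disjoint groups numbered $0,\dots,r$, each of size $s=\lfloor (p-1)/(r+1)\rfloor\asymp p$. Let $w$ have width $h$.

(i) If $p=2$ or $h>4^{-r}/s$, then $U_w$ is the average of $w(t)y$ over the observations $(t,y)$ in group $0$.

Otherwise, suppose that the interval carrying $w$ lies in $[0,1/2]$ and has right endpoint $t_w$; the other half is treated by reflection. A vector $H=(H_1,\dots,H_r)$ of integer powers of two is *admissible* if

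$$h\le H_1,\qquad 4H_l\le H_{l+1},\qquad H_r\le 1/(4s).$$

It defines the box $\prod_l[t_w+H_l,t_w+2H_l)$, and distinct vectors define disjoint boxes. Given a family of admissible boxes with a common volume $\pi$, let $\kappa$ be the uniform density on their union. Then $U_w$ is the average of

$$w(t_0)\,\kappa(t_1,\dots,t_r)\,\{y_0-\mathcal I(t_0)\} \tag{4}$$

over all choices of one observation $(t_l,y_l)$ in each group $l$. Here $\mathcal I$ is the polynomial of degree less than $r$ through $(t_1,y_1),\dots,(t_r,y_r)$. With $x=\sigma s^r$ and $\varepsilon=1/(4r^2)$, the family is chosen as follows.

(ii) Suppose that $r\ge2$, $x^\varepsilon\le1/4$ and $h\le x/s$. Let $\pi$ be the power of two in $(\sigma/2,\sigma]$. Use all $H$ with product $\pi$ such that

$$x^{(2(r-l)+2)\varepsilon}\le sH_l\le x^{(2(r-l)+1)\varepsilon},\qquad l=2,\dots,r.$$

(iii) In the remaining cases, use the single box with $H_l=4^{l-1}H_1$, where $H_1$ is the largest power of two not exceeding $\min\{4^{-r}/s,\max(h,\sigma^{1/r})\}$.

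**Second estimate: determinants.** Let $p>q$. This estimate is designed for curves close to $E_q$, and uses a bound $\tau$ on $(\mathbb E\|Z-PZ\|^4)^{1/4}$. In $\mathcal C_q$ we take $\tau=0$. It also uses two small constants $\eta$ and $c_1$, fixed in the proof.

Cut the observations of each curve into $\lfloor p/(q+1)\rfloor$ blocks of size $q+1$. Number the blocks $b=1,2,\dots$ by cycling through the curves. Batch $k$ consists of the $N=2^k$ blocks with $2^k\le b<2^{k+1}$, and "av" denotes the average over a batch.

Start from $\widehat P_k=\widetilde P$ at the first $k$ such that $c_12^k\ge1$. Given $\widehat P_k$, take an orthonormal basis of its range, viewed as a function into $\mathbb R^q$. Project its values onto the ball of radius $(2L^3)^{1/2}$ and call the result $\psi$. For a block $(t_{bl},y_{bl})_{0\le l\le q}$ of batch $k$, let $\Psi_b$ be the matrix with rows $\psi(t_{b1}),\dots,\psi(t_{bq})$, and put

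$$\Delta_b=\det\Psi_b,\qquad u_b=\operatorname{adj}(\Psi_b)(y_{b1},\dots,y_{bq})',\qquad D_b=\Delta_by_{b0}-u_b\cdot\psi(t_{b0}).$$

Let $2^j$ be the largest power of two not exceeding $\min\{c_1N,(N/(\sigma^2+\tau^2))^{1/(2m+1)}\}$, and compute

$$g=\operatorname{av}\ u_b\{u_b\cdot\Pi_j\psi+D_bK_j(\cdot,t_{b0})\}. \tag{5}$$

Let $\check P$ project onto the span of the coordinates of $g$. Set $\widehat P_{k+1}=\check P$ if $\|\check P-\widetilde P\|_{\mathcal H}\le2\eta$, and $\widehat P_{k+1}=\widetilde P$ otherwise. The estimate $\widehat P^{(2)}$ is the output of the last complete batch, or $\widetilde P$ if no step is possible.

## 3 Minimax rates in mean integrated square error

### 3.1 General smooth processes

**Theorem 3.1** *Under $\mathbf A_1$, uniformly in $n\ge2$, $p\ge2$ and $\sigma\in[0,1]$,*

$$R_\infty\asymp\rho ,$$

*and this rate is attained by $\widehat P^{(1)}$.*

For $\sigma=1$ this is the known rate $(np)^{-\beta}+n^{-1}$. For $\sigma=0$ it is $n^{-\beta}$, $\log n/n$ or $1/n$, according as $p=2$, $p=3$ or $p\ge4$.

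### 3.2 Curves in a finite dimensional space

**Theorem 3.2** *Under $\mathbf A_1$, the following hold uniformly in $n\geq 2$ and $\sigma\in[0,1]$.*

1. *If $2\le p<q$, then $R_q\asymp\rho$.*
2. *If $p=q\ge3$, then $c\rho/\log n\le R_q\le C\rho$.*
3. *For any fixed $A>0$, uniformly in $q<p\le n^A$,*

$$R_q\asymp\Big(\frac{\sigma^2}{np}\Big)^\beta+(np)^{-2m},$$

*and this rate is attained by $\widehat P^{(2)}$.*

Thus knowing that the curves span only $q$ dimensions does not improve the rate when $p<q$. Without noise and for $q\ge4$, passing from $q$ to $q+1$ points changes the risk from $n^{-1}$ to $n^{-2m}$.

The upper bound in part 3 is stable under small departures from the model.

**Theorem 3.3** *Assume $\mathbf A_1$, $\mathbf A_2$, $\mathbf A_3$ and $q<p\le n^A$. There is a constant $\tau_0\in(0,1]$ such that, if $(\mathbb E\|Z-PZ\|^4)^{1/4}\le\tau\le\tau_0$, then*

$$\mathbb E\|\widehat P^{(2)}-P\|_{\mathcal H}^2\le C\Big\{\Big(\frac{\sigma^2+\tau^2}{np}\Big)^\beta+(np)^{-2m}+\frac{\tau^2}n\Big\}.$$

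**Corollary 3.4** *Assume $\mathbf A_1$, $2\le p\le n^A$ and $p\ne q$. The minimax risk for $\Gamma$ over $\mathcal C_q$, in squared Hilbert-Schmidt norm, is of order $R_q+1/n$.*

**Remarks:**

1. The projection on the $j$th eigenfunction is the difference of the projections on $E_j$ and $E_{j-1}$. The upper bound of theorem 3.1 therefore holds for any fixed eigenfunction whose eigenvalue is separated from its neighbours.
2. For $p=q=2$ we only obtain $c/n\le R_q\le Cn^{-\beta}$.
3. The mean is assumed known and $q$ is fixed. We do not study a data-driven choice of the tuning parameters. The smoothness assumption concerns the paths, and not only the leading eigenfunctions.

## 4 How many design points are needed?

Let $p$ and $\sigma$ depend on $n\to\infty$. Since $1-1/\beta=-1/(2m)$, formula (3) gives the following answer.

**Corollary 4.1** *Under $\mathbf A_1$, $R_\infty=\mathcal O(1/n)$ if and only if $p\ge4$ for all large $n$ and $v/p=\mathcal O(n^{-1/(2m)})$. In particular, four points per curve suffice if and only if $\sigma=\mathcal O(n^{-1/(2m)}\log n)$.*

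For $\sigma=n^{-\gamma}$, the number of points required is, up to logarithms, $n$ to the power

$$\max\Big\{\frac1{2m}-2\gamma,\ \frac{1}{m+1}\Big(\frac1{2m}-\gamma\Big),\ 0\Big\}.$$

Table 1 illustrates theorem 3.2 for twice differentiable curves.

| | $\sigma=1$ | $\sigma=n^{-1/8}$ | $\sigma=0$ |
|---|---|---|---|
| $p=2$ | $n^{-4/5}$ | $n^{-4/5}$ | $n^{-4/5}$ |
| $p=3$ | $n^{-4/5}$ | $n^{-9/10}$ | $n^{-1}\log n$ |
| $4\le p<q$ | $n^{-4/5}$ | $n^{-9/10}(\log n)^{-4/5}$ | $n^{-1}$ |
| $p=q+1$ | $n^{-4/5}$ | $n^{-1}$ | $n^{-4}$ |

Table 1: *Order of $R_q$ for $m=2$ and $q\ge5$.*

The three regimes have an informal explanation. Two points of a curve fall within distance $\sigma$ of each other with probability about $\sigma$. The difference of their values then has variance about $\sigma^2$, so the average information is $1/\sigma$. A third, distant point is needed to tell which principal component the difference should be attributed to. With $q+1$ points in the finite dimensional model, every configuration satisfies a linear relation up to the noise, and the information becomes $1/\sigma^2$.

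## 5 Proofs

### 5.1 Technical lemmas

We use the Marcinkiewicz-Zygmund inequality. For independent centered variables $X_i$ in a Hilbert space and $\alpha\ge2$,

$$\Big(\mathbb E\Big\|\sum_iX_i\Big\|^\alpha\Big)^{2/\alpha}\le C_\alpha\sum_i(\mathbb E\|X_i\|^\alpha)^{2/\alpha}. \tag{6}$$

By $\mathbf A_2$, the moments of each order of $\|Z\|_\infty\le|Z(0)|+\int|Z'|$ are bounded over $\mathcal C_\infty$. By (1),

$$\|(I-\Pi_j)\Gamma\|_{\mathcal H}\le\mathbb E\big[\|Z-\Pi_jZ\|\,\|Z\|\big]\le C2^{-jm}.$$

Since $\lambda_q\ge1/L$, every orthonormal basis $\phi$ of $E_q$ therefore satisfies $\|\phi-\Pi_j\phi\|\le C2^{-jm}$. Bessel's inequality also gives $|\phi(t)|^2\le \mathbb EZ(t)^2/\lambda_q\le2L^3$. The loss of a projection of rank $q$ is at most $2q$, so the upper bounds are trivial for bounded $n$.

**Lemma 5.1** *Let $\widehat P$ be an orthogonal projection of rank $q$.*

(a) *Suppose that its range contains the coordinates of $g$, and that $f\in (E_q)^q$ satisfies $\|z\cdot f\|\ge\mu|z|$ for all $z\in\mathbb R^q$. Then $\|\widehat P-P\|_{\mathcal H}\le\sqrt2\,\|g-f\|/\mu$.*

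(b) *Every orthonormal basis of its range is within distance $\|\widehat P-P\|_{\mathcal H}$ of an orthonormal basis of $E_q$.*

**Proof.** For an orthonormal basis $\phi$ of $E_q$, we have $\|\widehat P-P\|^2_{\mathcal H}=2\|(I-\widehat P)\phi\|^2$. In (a), $\phi$ is the image of $f$ by a matrix of norm at most $1/\mu$, and $(I-\widehat P)f=(I-\widehat P)(f-g)$. For (b), use the principal angles $\theta\in[0,\pi/2]$ between the two spaces and the inequality $2-2\cos\theta\le2\sin^2\theta$. □

**Lemma 5.2** *Fix $0<\eta\le1/2$. There is an event $\Omega$, depending only on the preliminary sample, such that $\mathbb P(\Omega^c)\le C_{\alpha,\eta}n^{-\alpha}$ for all $\alpha$, $\|\widetilde P-P\|_{\mathcal H}\le\eta$ on $\Omega$, and*

$$\mathbb E\big[\|(I-P)\Gamma\widetilde\phi\|^2\,\mathbb 1_\Omega\big]\le C/n .$$

**Proof.** Put $\mathcal E=\widetilde\Gamma-\Gamma$. Its mean $\Pi_j\Gamma\Pi_j-\Gamma$ has Hilbert-Schmidt norm at most $C2^{-jm}\le Cn^{-1/2}$. Each summand of $\widetilde\Gamma$ has norm at most $C2^j|Y_{i1}Y_{i2}|$. Hence (6) gives

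$$(\mathbb E\|\mathcal E\|_{\mathcal H}^\alpha)^{1/\alpha}\le C_\alpha n^{-1/4},$$

and $\Omega=\{\|\mathcal E\|_{\mathcal H}\le\eta/(3L)\}$ has the required probability. Since $\mathbb E\|\Gamma K_j(\cdot,T)\|^2=\|\Gamma\Pi_j\|_{\mathcal H}^2\le C$, we also have $\mathbb E\|\Gamma\mathcal E\Gamma\|_{\mathcal H}^2\le C/n$.

On $\Omega$, the first $q$ eigenvalues of $\widetilde\Gamma$ satisfy $\widetilde\lambda_l\ge\lambda_{q+1}+1/(2L)$. Apply $I-P$ and $(I-P)\Gamma$ to the identity $(\widetilde\lambda_l-\Gamma)\widetilde\phi_l=\mathcal E\widetilde\phi_l$. This yields

$$\|(I-P)\widetilde\phi_l\|\le2L\|\mathcal E\widetilde\phi_l\|,\qquad \|(I-P)\Gamma\widetilde\phi_l\|\le2L\|\Gamma\mathcal E\widetilde\phi_l\|. \tag{7}$$

The first inequality gives $\|\widetilde P-P\|_{\mathcal H}\le3L\|\mathcal E\|_{\mathcal H}\le\eta$. In the second, split $\widetilde\phi_l$ along $P$ and $I-P$, and note that $P\widetilde\phi_l=\Gamma f$ for some $f$ with $\|f\|\le L$. The right side is then at most $C(\|\Gamma\mathcal E\Gamma\|+\|\mathcal E\|^2)$, whose second moment is at most $C/n$. □

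### 5.2 Risk of the first estimate

**Proof** *of the upper bound in theorem 3.1.* Condition on the preliminary sample. The function $w$ in (4) is orthogonal to $\mathcal I$, and $\kappa$ is a density. Thus $\mathbb E[U_w|Z]=\langle Z,w\rangle$ in all cases. Since $W$ and $U_w$ are independent given $Z$, we get $\mathbb E\widehat g=\Pi_J\Gamma\widetilde\phi$ and

$$\mathbb E\|\widehat g-\Gamma\widetilde\phi\|^2\le C2^{-2Jm}+\frac1n\sum_{w\in\mathcal B_J}V_w,\qquad V_w=\mathbb E[|W|^2U_w^2]. \tag{8}$$

In case (i), conditioning on $Z$ gives $V_w\le\mathbb E[|W|^2\langle Z,w\rangle^2]+C/s$. If $p=2$, then $\sum_wV_w\le C2^J$. If $p\ge3$, there are at most $Cs$ functions of type (i), and by Bessel's inequality they contribute at most $C$.

Consider now a family of $N_w$ admissible boxes of volume $\pi$. When (4) is nonzero, we have $|t_0-t_l|\le3H_l$ and $|t_l-t_{l'}|\ge\max(H_l,H_{l'})/2$ for distinct $l,l'\ge1$. The Lagrange weights in $\mathcal I(t_0)$ are therefore at most $6^{r-1}$ in absolute value. The interpolation error of $Z$ equals $Z[t_0,\dots,t_r]\prod_{l\ge1}(t_0-t_l)$, and this divided difference is an average of values of $Z^{(r)}/r!$. Given the design, $y_0-\mathcal I(t_0)$ thus has $L^4$ norm at most $C(\pi+\sigma)$.

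Let $\bar w$ be the average of $|w|$ over group $0$, and $\bar\kappa$ the average of $\kappa$ over the other groups. The inequalities of Minkowski and Cauchy-Schwarz, applied given the design, show that

$$V_w\le C(\pi^2+\sigma^2)\,\mathbb E\bar w^2\ \mathbb E\bar\kappa^2 .$$

Here $\mathbb E\bar w^2\le1/s+h\le2/s$. Sort the pairs of tuples in $\bar\kappa^2$ by the set $F$ of groups in which they share their point. With $\kappa_F$ the corresponding marginal density,

$$\mathbb E\bar\kappa^2\le\sum_{F\subset\{1,\dots,r\}}s^{-|F|}\int\kappa_F^2 .$$

The full set contributes $1/(s^r\pi N_w)$. By convexity, any other $F$ contributes at most $\max_H\prod_{l\in F}(sH_l)^{-1}\le\max_H sH_r/(s^r\pi)$. Hence

$$V_w\le C\,\frac{\pi^2+\sigma^2}{s^{r+1}\pi}\Big(\frac1{N_w}+\max_HsH_r\Big). \tag{9}$$

In case (ii), the product $\prod_{l\ge2}sH_l$ lies in $[x^{1/4},x^\varepsilon]$, so that $x\le sH_1\le x^{3/4}$. All the chosen vectors are therefore admissible. Moreover $N_w\ge c\log^{r-1}(1/x)$ and $sH_r\le x^\varepsilon$. By (9),

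$$V_w\le C\sigma s^{-r-1}\log^{1-r}(1/x)\le Cv/p.$$

In case (iii), either $\pi\asymp h^r+\sigma$, or $\pi\asymp s^{-r}\le C\sigma$. By (9),

$$V_w\le C\big(\sigma^2/s+h^r+\sigma s^{-r-1}\big).$$

We sum these three terms over the at most $Ch^{-1}$ functions of each width $h$.

- The first is at most $Cv/p$ for each $w$.
- The second sums to at most $C$ if $r\ge2$. It sums to at most $CJ\le C\log n$ if $r=1$, that is, if $p=3$.
- The third is at most $Cv/p$ if $r=1$ or $x^\varepsilon>1/4$, and it vanishes if $\sigma=0$. Otherwise case (iii) requires $h>x/s$, and the sum is at most $C(s/x)\sigma s^{-r-1}\le C$.

Altogether $\sum_wV_w\le C(2^Jv/p+1+\mathbb 1_{\{p=3\}}\log n)$, and (8) is at most $C\rho$.

On $\Omega$, the vector $f=P\Gamma\widetilde\phi$ satisfies lemma 5.1(a) with $\mu=1/(2L)$. Since $\|\widehat g-f\|\le\|\widehat g-\Gamma\widetilde\phi\|+\|(I-P)\Gamma\widetilde\phi\|$, lemma 5.2 completes the proof. □

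### 5.3 Risk of the second estimate

**Proof** *of theorem 3.3.* Put $d_k=\|\widehat P_k-P\|_{\mathcal H}$ and $e_k=\mathbb E[d_k^2\mathbb 1_\Omega]$. On $\Omega$, the comparison with $\widetilde P$ ensures that

$$d_k\le3\eta,\qquad d_{k+1}\le\|\check P-P\|_{\mathcal H}. \tag{10}$$

Fix a batch $k$ of size $N$. Let $\mathcal F$ be generated by all the functions $Z_i$, the preliminary sample and the earlier batches. Let $\mathcal G$ be generated by $\mathcal F$ and the observations $(t_{bl},y_{bl})$, $l\ge1$, of the present batch.

Projection onto a ball is a contraction. By lemma 5.1(b), there is thus an $\mathcal F$-measurable orthonormal basis $\phi$ of $E_q$ with $\|\psi-\phi\|\le d_k$. Write the curve of block $b$ as $Z_b=\xi_b\cdot\phi+Z_b^\perp$, where $Z_b^\perp=(I-P)Z_b$. Put $M_b=1+\|Z_b\|_\infty$.

Let $\Omega_k\in\mathcal F$ be the event

$$\operatorname{av}M_b^4\le C_0,\qquad \operatorname{av}\xi_b\xi_b'\succeq I/(2L),\qquad \operatorname{av}\|Z_b^\perp\|^2\le2\tau_0^2,$$

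where $C_0-1$ is a bound for $\mathbb EM_b^4$. This event does not depend on the choice of $\phi$. Each curve has weight at most $2/\min(N,n)$ in the batch, and $N\le Cn^{A+1}$. Taking $\alpha$ large in (6) therefore gives $\mathbb P(\Omega_k^c)\le C_{\tau_0}N^{-2m}$.

*Conditional mean and variance.* By (1), $\mathbb E[D_bK_j(\cdot,t_{b0})|\mathcal G]=\Pi_j(\Delta_bZ_b-u_b\cdot\psi)$. The terms $u_b\cdot\Pi_j\psi$ cancel in (5), and

$$\mathbb E[g|\mathcal G]=\Pi_j(B\phi+g^\perp),\qquad B=\operatorname{av}\Delta_bu_b\xi_b',\qquad g^\perp=\operatorname{av}\Delta_bu_bZ_b^\perp. \tag{11}$$

Up to sign, $D_b$ is the determinant with rows $(\psi(t_{bl}),y_{bl})$, $0\le l\le q$. Subtracting a linear combination of the first $q$ columns from the last one gives

$$|D_b|\le C\sum_{l=0}^q\big|\xi_b\cdot(\phi-\psi)(t_{bl})+Z_b^\perp(t_{bl})+\sigma\epsilon_{bl}\big| .$$

Also $|\Delta_b|\le C$ and $|u_b|\le C(M_b+\sum_l|\epsilon_{bl}|)$. The blocks are independent given $\mathcal G$, so

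$$\mathbb E\big[\|g-\mathbb E[g|\mathcal G]\|^2\,\big|\,\mathcal F\big]\le\frac{C2^j}N\operatorname{av}\big\{M_b^4(d_k^2+\sigma^2)+M_b^2\|Z_b^\perp\|^2\big\}. \tag{12}$$

*The matrix $B$.* For independent uniform $t_1,\dots,t_q$, expanding the determinants gives Andréief's identity

$$\mathbb E\big[\det(f_i(t_l))\det(f^*_i(t_l))\big]=q!\,\det(\langle f_i,f^*_{i'}\rangle).$$

By Cramer's rule, the $i$th coordinate of $u_b$ is the determinant of $\Psi_b$ with column $i$ replaced by the observations. If $\psi$ were equal to $\phi$, we would thus have $\mathbb E[\Delta_bu_b|\mathcal F]=q!\,\xi_b$. Now $\Delta_bu_b$ is linear in the observations and polynomial in the bounded entries of $\Psi_b$. Consequently

$$\big|\mathbb E[\Delta_bu_b|\mathcal F]-q!\,\xi_b\big|\le Cd_kM_b. \tag{13}$$

Choose $\eta$ so small that, on $\Omega\cap\Omega_k$, the least singular value of $\mathbb E[B|\mathcal F]$ is at least $1/(4L)$. On that event, (6) gives $\mathbb E[\|B-\mathbb E[B|\mathcal F]\|^{4m}|\mathcal F]\le CN^{-2m}$. It follows that $\mathbb E[\|B\|^2|\mathcal F]\le C$, and that the least singular value of $B$ is at least $1/(8L)$ outside an event of conditional probability at most $CN^{-2m}$.

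*The remainder $g^\perp$.* By (13), on $\Omega_k$,

$$\mathbb E[\|g^\perp\|^2|\mathcal F]\le C\big\{\|\operatorname{av}\xi_bZ_b^\perp\|^2+\tau_0^2d_k^2+N^{-1}\operatorname{av}M_b^2\|Z_b^\perp\|^2\big\}. \tag{14}$$

We have $\mathbb E[M_b^2\|Z_b^\perp\|^2]\le C\tau^2$. The first term in braces is the squared Hilbert-Schmidt norm of $\operatorname{av}PZ_b\otimes Z_b^\perp$. This average is centered because $(I-P)\Gamma P=0$, so its second moment is at most $C\tau^2/\min(N,n)$.

*The recursion.* Apply lemma 5.1(a) with $f=B\phi$, using

$$g-B\phi=(g-\mathbb E[g|\mathcal G])+B(\Pi_j\phi-\phi)+\Pi_jg^\perp .$$

From (10), (12) and (14) we obtain

$$e_{k+1}\le C_1\Big(\frac{2^j}N+\tau_0^2\Big)e_k+C_2\Big\{\frac{2^j(\sigma^2+\tau^2)}N+2^{-2jm}+N^{-2m}+\frac{\tau^2}n\Big\},$$

where $C_1$ depends on neither $c_1$ nor $\tau_0$. Choose these two constants in $(0,1/2]$ so that $4^mC_1(c_1+\tau_0^2)\le1/2$, and put

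$$\varrho_k=\big((\sigma^2+\tau^2)2^{-k}\big)^\beta+2^{-2km}+\tau^2/n .$$

By the choice of $j$, the expression in braces is at most $C\varrho_k$. Since $\varrho_k\le4^m\varrho_{k+1}$,

$$e_{k+1}/\varrho_{k+1}\le\tfrac12\,e_k/\varrho_k+C .$$

The starting index is a constant, so $e_k\le C\varrho_k$ at every step. The last complete batch has size of order $np$, and $\mathbb P(\Omega^c)\le C(np)^{-2m}$ by lemma 5.2. The theorem follows. □

### 5.4 Lemmas for the lower bounds

All the lower bounds use Gaussian processes. Let $q\le Q\le q+m+3$. Let $\phi_1,\dots,\phi_Q$ be orthonormal functions with $C^m$ norms at most $C$, and put

$$\varphi=(\phi_1,\dots,\phi_q,\tfrac12\phi_{q+1},\dots,\tfrac12\phi_Q).$$

Let $\nu:[0,1]\to\mathbb R^Q$ have $C^m$ norm at most $C$, with $\nu_1\ge c$ on $[0,1/4]$. For a real function $g$, consider

$$Z_g=\xi\cdot(\varphi+g\nu)+V,\qquad \xi\sim N(0,I_Q). \tag{15}$$

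Here $V$ is an independent centered Gaussian process with $C^m$ paths. It is zero except in step (f) below. Suppose that $\|g\|_{C^m}$ and the variances of $V(t),\dots,V^{(m)}(t)$ are below a small constant. Then, for $L\ge L_0(m,q)$, the law of $Z_g$ belongs to $\mathcal C_\infty$. It belongs to $\mathcal C_q$ if $Q=q$ and $V=0$.

We use compactly supported orthonormal wavelets of class $C^{q+m+3}$ (Daubechies 1992). We keep those supported in $[0,1/4]$ whose dyadic scale $h_\chi$ is at most a small dyadic constant $h_0$. Their number at scale $h$ is of order $1/h$. For a finite set $\mathcal W$ of them, an amplitude $a$ and signs $\omega\in\{-1,1\}^{\mathcal W}$, put

$$g_\omega=a\sum_{\chi\in\mathcal W}\omega_\chi h_\chi^{1/2}\chi .$$

The terms of scale $h$ contribute at most $Cah^{-k}$ to $\|g_\omega^{(k)}\|_\infty$. Two sign vectors are *neighbours* if they differ in one coordinate. For such a pair we write $\gamma=(g_\omega-g_{\omega'})/2=\pm ah_\chi^{1/2}\chi$, and $\mathcal K$ for the Kullback-Leibler divergence between the two laws of the data from one curve.

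**Lemma 5.3** *Suppose that $h_0$, $V$ and all $\|g_\omega\|_{C^m}$ are small enough. If the laws of the full sample under any two neighbours are at total variation distance at most $3/4$, the minimax risk over this family is at least $ca^2\sum_{\chi\in\mathcal W}h_\chi$. The condition on neighbours holds if $\mathcal K\le1/n$.*

**Proof.** Let $P_g$ be the leading projection of $Z_g$. Take $g,g^*$ in the family and put $f=g-g^*$. Near $\Gamma_0=\sum_l\varphi_l\otimes\varphi_l$, the leading projection is a differentiable function of the covariance operator, with Lipschitz derivative. This follows from its contour integral representation (Kato 1976). Hence

$$\|P_g-P_{g^*}-\dot P\|_{\mathcal H}\le C(\|g\|+\|g^*\|+\mathbb E\|V\|^2)\|f\|,$$

where $\dot P$ is the derivative at $\Gamma_0$ in the direction $\dot\Gamma=\sum_l(f\nu_l\otimes\varphi_l+\varphi_l\otimes f\nu_l)$.

Let $\Pi^\perp$ project onto the orthogonal complement of $\phi_1,\dots,\phi_Q$. Differentiating $P\Gamma=\Gamma P$ gives

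$$\Pi^\perp\dot P\phi_1=\Pi^\perp\dot\Gamma\phi_1=\Pi^\perp(f\nu_1).$$

The wavelets have integral zero, so $|\langle\chi,\nu_1\phi_l\rangle|\le Ch_\chi^{3/2}$ and therefore $|\langle f\nu_1,\phi_l\rangle|\le Ch_0\|f\|$. Since $\|f\nu_1\|\ge c\|f\|$, we conclude that $\|P_g-P_{g^*}\|_{\mathcal H}\ge c\|g-g^*\|$.

Given an estimate, let $\widehat\omega$ index the nearest projection of the family. The loss is at least $ca^2\sum_\chi h_\chi\mathbb 1\{\widehat\omega_\chi\ne\omega_\chi\}$. Under uniformly distributed signs, each of these errors has probability at least $1/8$. This is Assouad's argument (Tsybakov 2009, chapter 2). The last assertion is Pinsker's inequality. □

We shall often take for $\mathcal W$ the wavelets of a *single scale*. Given $h_*\le1$, let $h$ be the largest dyadic number not exceeding $\min(h_0,h_*)$, and let $a=c_2h^m$ with $c_2$ small. When lemma 5.3 applies, it gives the lower bound $ch_*^{2m}$.

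For the next lemma, let $V=0$ and $p\le Q$, and fix distinct design points $t_1,\dots,t_p$. Let $\Phi$ and $G_\omega$ be the matrices with rows $\varphi(t_j)$ and $g_\omega(t_j)\nu(t_j)$. Put $\Sigma=\Phi\Phi'+\sigma^2I$, which will always be invertible, and $|y|_\Sigma=|\Sigma^{-1/2}y|$. Then

$$|\Phi z|_\Sigma\le|z|,\qquad |y|_\Sigma\le|y|/\sigma. \tag{16}$$

For neighbours, put $G=(G_\omega-G_{\omega'})/2$ and $\bar G=(G_\omega+G_{\omega'})/2$. Let $\mathbf 1_j$ be the $j$th coordinate vector of $\mathbb R^p$.

**Lemma 5.4** *Suppose that $\|\Sigma^{-1/2}G_\omega\|\le1/2$ for all $\omega$ and almost all designs. Then $\mathcal K\le C\,\mathbb E(\Xi_1^2+\Xi_2^2)$, where*

$$\Xi_1=\|\Sigma^{-1/2}G\Phi'\Sigma^{-1/2}\|\le\sum_j|\gamma(t_j)|\,|\mathbf 1_j|_\Sigma\,|\Phi\nu(t_j)|_\Sigma,\qquad \Xi_2=\|\Sigma^{-1/2}G\|\,\|\Sigma^{-1/2}\bar G\|.$$

**Proof.** Given the design, the observations are Gaussian with covariance $\Sigma_\omega=(\Phi+G_\omega)(\Phi+G_\omega)'+\sigma^2I$. The matrix $\Sigma^{-1/2}[\Phi,\sigma I]$ has orthonormal rows, so the hypothesis implies $\Sigma_\omega\succeq\Sigma/4$. The sum of the two conditional divergences equals

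$$\tfrac12\|\Sigma_\omega^{-1/2}(\Sigma_\omega-\Sigma_{\omega'})\Sigma_{\omega'}^{-1/2}\|_{\mathcal H}^2\le8\|\Sigma^{-1/2}(\Sigma_\omega-\Sigma_{\omega'})\Sigma^{-1/2}\|_{\mathcal H}^2 .$$

Finally, $\Sigma_\omega-\Sigma_{\omega'}=2G(\Phi+\bar G)'+2(\Phi+\bar G)G'$ and $G=\sum_j\gamma(t_j)\mathbf 1_j\nu(t_j)'$. □

A product of $k\ge1$ independent uniform variables has density $\log^{k-1}(1/y)/(k-1)!$ on $(0,1)$. Hence, for $x,z>0$,

$$\int_{[0,1]^k}\frac{du}{x^2+z^2(u_1\cdots u_k)^2}\le\frac{C_k}{xz}\log^{k-1}(e+z/x). \tag{17}$$

We also need a process that is hard to interpolate. Let $X$ be the centered stationary Gaussian process on $\mathbb R$ with spectral density $(1+y^2)^{-m-1}$. It has $C^m$ paths, and its reproducing kernel Hilbert space is the Sobolev space $H^{m+1}(\mathbb R)$.

**Lemma 5.5** *Let $p\ge m+2$ and $t\in[0,1]$, and let $T_2,\dots,T_p$ be independent uniform points, independent of $X$. Let $S^2$ be the conditional variance of $X(pt)$ given these points and $X(pT_2),\dots,X(pT_p)$. For all $x>0$,*

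$$\mathbb E\frac1{x^2+S^2}\le\frac Cx\log^{m-1}(e+1/x).$$

**Proof.** Let $u_1\le\dots\le u_{m+1}$ be the smallest of the numbers $\min(1,p|T_l-t|)$, and put $u=u_{m+1}$. Let $\theta$ be a smooth function supported in $(-1,1)$ with $\theta(0)=1$. Define

$$f(y)=\theta\Big(\frac{y-pt}u\Big)\prod_{l:\ p|T_l-t|<u}\frac{y-pT_l}u .$$

The product has at most $m$ factors. The function $f$ vanishes at every $pT_l$, and it satisfies $|f(pt)|=u_1\cdots u_m/u^m$ and $\|f\|^2_{H^{m+1}}\le Cu^{-2m-1}$. The reproducing property gives

$$S^2\ge cf(pt)^2/\|f\|_{H^{m+1}}^2\ge c(u_1\cdots u_m)^2u_{m+1}.$$

For $y_1,\dots,y_{m+1}\in(0,1]$, a union bound over distinct design points, one for each $l$ with $y_l<1$, gives

$$\mathbb P(u_l\le y_l\text{ for all }l)\le2^{m+1}\prod_ly_l .$$

Summing over dyadic boxes shows that $\mathbb EF(u_1,\dots,u_{m+1})\le C\int_{[0,1]^{m+1}}F$ for every nonnegative $F$ that is decreasing in each variable. Now apply (17) with $k=m$ and $z=c\,u_{m+1}^{1/2}$, and integrate in $u_{m+1}$. □

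### 5.5 Lower bounds

Independent noise can always be added to the data. A lower bound for $\sigma=0$ therefore holds for every $\sigma$.

In steps (a) to (d), $p\le Q$ and $\phi_1=1,\phi_2,\dots,\phi_Q$ are the orthonormal polynomials of degree less than $Q$. We define the direction $\nu$ by

$$\nu(t)\cdot\varphi(y)=(y-t)^{Q-1}\quad\text{for all }y. \tag{18}$$

Then $\nu_1(t)=\{(1-t)^Q-(-t)^Q\}/Q\ge c$ on $[0,1/4]$. The purpose of (18) is that $\nu(t)$ is orthogonal to $\varphi(t),\dots,\varphi^{(Q-2)}(t)$.

Let $\delta$ be the diameter of the design, and put $\pi_j=\prod_{l\ne j}|t_l-t_j|$. Newton's interpolation formula and (16) give, for any function $f$ and any ordering of the points,

$$|(f(t_1),\dots,f(t_p))'|_\Sigma\le C\sum_{i=1}^p|f[t_1,\dots,t_i]|. \tag{19}$$

Apply this to the indicator of $t_j$, with $t_j$ placed last, and to $(\cdot-t_j)^{Q-1}$. Using also (16), we obtain

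$$|\mathbf 1_j|_\Sigma^2\le\frac C{\sigma^2+\pi_j^2},\qquad |\Phi\nu(t_j)|_\Sigma\le C\delta^{Q-p}. \tag{20}$$

**(a) The bound $n^{-\beta}$ for $p=2<Q$.** Take $\sigma=0$ and a single scale with $h_*=n^{-1/(2m+1)}$. By (19), $\|\Sigma^{-1/2}G_\omega\|\le Ca/\max(h,\delta)\le1/2$, and the same bound holds for $G$ and $\bar G$. Since $\pi_j=\delta$, (20) gives $\Xi_1\le C(|\gamma(t_1)|+|\gamma(t_2)|)$. Thus $\mathbb E\Xi_1^2\le Ca^2h$.

The matrix $G$ vanishes unless a design point lies in the support of $\gamma$. Since $m\ge2$,

$$\mathbb E\Xi_2^2\le Ca^4h\int_0^1\max(h,y)^{-4}dy\le Ca^4h^{-2}\le Ca^2h .$$

Hence $\mathcal K\le Ca^2h\le1/n$ for small $c_2$, and lemma 5.3 applies.

**(b) The bound $\log n/n$ for $p=3<Q$.** Take $\sigma=0$, $a=c_2n^{-1/2}$, and all the scales between $h_0n^{-1/(4m)}$ and $h_0$. Then $\|g_\omega\|_{C^m}\le Can^{1/4}$. By (19), lemma 5.4 applies and $\Xi_2\le Ca^2n^{1/2}\le Ca$.

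Order the points as $t_1<t_2<t_3$. The rows of $G\Phi'\Sigma^{-1/2}$ are the values at these points of $\gamma\zeta$, where $\zeta(t)=\Sigma^{-1/2}\Phi\nu(t)$. By (16), $\zeta$ and its first two derivatives are bounded. By (20), $|\zeta(t_3)|\le C\delta$. Moreover $\delta\,\gamma[t_1,t_2,t_3]=\gamma[t_2,t_3]-\gamma[t_1,t_2]$. Leibniz's rule for divided differences and (19) therefore give

$$\Xi_1\le C\big(|\gamma(t_1)|+|\gamma[t_1,t_2]|+|\gamma[t_2,t_3]|\big).$$

Now $|\gamma[t,y]|\le Ca/\max(h_\chi,|t-y|)$, and $\gamma[t,y]=0$ unless $t$ or $y$ lies in the support of $\gamma$. So $\iint\gamma[t,y]^2\,dt\,dy\le Ca^2$ at every scale. It follows that $\mathcal K\le Ca^2\le1/n$. Since $\sum_\chi h_\chi\asymp\log n$, lemma 5.3 gives the bound $c\log n/n$.

**(c) The bound $1/n$ for $p\le Q$.** Take $\sigma=0$, the wavelets of scale $h_0$ and $a=c_2n^{-1/2}$. By (19), $\|\Sigma^{-1/2}G_\omega\|\le Ca$. Hence $\mathcal K\le Ca^2\le 1/n$, and the risk is at least $c/n$.

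For the next two steps, let $3\le p\le Q$, $\sigma>0$ and $\ell=\log(e/\sigma)$. Put

$$v_*=\sigma\ell^{1-r}\ \text{ if }p<Q,\qquad v_*=\sigma\ell^{-r}\ \text{ if }p=Q.$$

Since $p$ is bounded, $v_*\asymp v$ in the first case and $v_*\asymp v/\ell$ in the second. We prove the lower bound $c(v_*/n)^\beta$, using a single scale with $h_*=(v_*/n)^{1/(2m+1)}$.

By (c) we may assume that $(v_*/n)^\beta\ge1/n$, which is equivalent to $h_*\le v_*$. Then $a\le c_2\sigma^2$, and (16) gives

$$\|\Sigma^{-1/2}G_\omega\|\le Cc_2\sigma\le1/2. \tag{21}$$

It suffices to show that $\mathcal K\le Ca^2h/v_*$.

**(d) The case $p\le m+2$.** Here $r=p-2$. By lemma 5.4, (20) and (21),

$$\mathcal K\le C\,\mathbb E\Big[\gamma(T_1)^2\,\frac{\delta^{2(Q-p)}+\sigma^2}{\sigma^2+\pi_1^2}\Big].$$

Given $T_1$, the distances $u_l=|T_l-T_1|$, $l\ge2$, are independent with densities at most $2$. The term $\sigma^2$ in the numerator contributes at most $1$ to the fraction.

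If $p=Q$, apply (17) with $k=p-1$ and $z=1$. If $p<Q$, use $\delta^{2(Q-p)}\le4\sum_lu_l^2$, and apply (17) to each summand with $k=p-2$ and $z=u_l$. In both cases the fraction has conditional mean at most $C/v_*$. As $\|\gamma\|^2=a^2h$, this is the required bound.

**(e) The case $m+2<p\le Q=q$.** Here $r=m$. We take $\nu=(1,0,\dots,0)$ and choose the space $E_q$ at random. Let $\mathbf X(t)$ be a vector of $q$ independent copies of $X(pt)$. With probability at least $3/4$, its $C^m$ norm on $[0,1]$ is at most $C$ and its Gram matrix is at least $I/C$. On this event, let $\varphi$ be its orthonormalization.

Let $\Lambda$ be the distance in $\mathbb R^q$ from $\mathbf X(T_1)$ to the span of $\mathbf X(T_2),\dots,\mathbf X(T_p)$. The number $|\mathbf 1_1|_\Sigma^{-2}$ is the conditional variance of the first observation given the others, when $g=0$. On the event above it is at least $\sigma^2+c\Lambda^2$. Lemma 5.4, (16) and (21) give

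$$\mathcal K\le Ca^2h\,\iota_\chi,\qquad \iota_\chi=\mathbb E\Big[\frac{\chi(T_1)^2}{\sigma^2+\Lambda^2}\,\Big|\,\mathbf X\Big].$$

Given the design, $\mathbf X(T_1)$ is a linear combination of the other $p-1$ vectors plus an independent $N(0,S^2I_q)$ vector. Thus $\Lambda=zS$, where $z^2$ is chi-square with $q-p+1$ degrees of freedom and is independent of the design. By lemma 5.5,

$$\mathbb E\iota_\chi\le\mathbb E\min\Big\{\frac1{\sigma^2},\frac C{\sigma z}\log^{m-1}(e+z/\sigma)\Big\}\le\frac C{v_*}.$$

Indeed, $\mathbb E(1/z)$ is finite when $p<q$. When $p=q$, $z$ has a bounded density and the integration produces one more factor $\ell$.

By Markov's inequality, there is a realization of $\mathbf X$ in the event above for which $\iota_\chi\le C/v_*$ for at least half of the wavelets of scale $h$. Fix this realization and let $\mathcal W$ be that half. Lemma 5.3 gives the bound $c(v_*/n)^\beta$.

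**(f) The class $\mathcal C_\infty$ with $p>m+2$.** We prove the bound $c(v/np)^\beta$ when $(v/np)^\beta\ge1/n$. Take $Q=q$, orthonormal polynomials for $\varphi$, $\nu=(1,0,\dots,0)$, and $V(t)=c_3p^{-m}X(pt)$ with $c_3$ small. Use a single scale with $h_*=(v/np)^{1/(2m+1)}$. Our assumption implies $\sigma>0$ and $ph\le v$.

Revealing $\xi$ can only increase the divergence. Let $\Sigma_V$ be the covariance matrix of $(V(T_j)+\sigma\epsilon_j)_j$ given the design. Then

$$\mathcal K\le2\,\mathbb E\sum_{j,l}\gamma(T_j)\gamma(T_l)(\Sigma_V^{-1})_{jl}.$$

All entries of $\Sigma_V^{-1}$ are at most $\sigma^{-2}$ in absolute value. Also $(\Sigma_V^{-1})_{11}\le(\sigma^2+c_3^2p^{-2m}S^2)^{-1}$. By lemma 5.5,

$$\mathbb E[(\Sigma_V^{-1})_{11}|T_1]\le\min\Big\{\frac1{\sigma^2},\frac{Cp^m}\sigma\log^{m-1}\Big(e+\frac1{\sigma p^m}\Big)\Big\}\le\frac Cv .$$

Since $\int|\gamma|\le Cah$ and $ph\le v\le2\sigma$,

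$$\mathcal K\le Cpa^2h\Big(\frac1v+\frac{ph}{\sigma^2}\Big)\le\frac{Cpa^2h}v\le\frac1n ,$$

and lemma 5.3 applies.

**(g) The class $\mathcal C_q$ with arbitrary $p$.** Use the family of (f) with $V=0$. If $\sigma>0$, revealing $\xi$ gives $\mathcal K\le2pa^2h/\sigma^2$. The choice $h_*=(\sigma^2/np)^{1/(2m+1)}$ yields the bound $c(\sigma^2/np)^\beta$.

Next take $h_*=c/(np)$ with $c$ small. With probability at least $1/2$, none of the $np$ design points lies in the support of $\gamma$. Neighbours are then at total variation distance at most $1/2$, for every $\sigma\ge0$. This yields the bound $c(np)^{-2m}$.

### 5.6 End of the proofs

**Proof** *of theorem 3.1.* The upper bound was proved in section 5.2. For the lower bound, first take $Q=q+1$, $g=0$ and $V=0$ in (15), and rotate $(\phi_q,\phi_{q+1})$ by the angle $cn^{-1/2}$. The projection moves by an amount of order $n^{-1/2}$, while the divergence for $n$ fully observed curves is at most $1$. Hence $R_\infty\ge c/n$ for every $p$.

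For $p\le m+2$, the remaining terms of $\rho$ follow from (a), (b) and (d) with $Q=\max(q,p+1)$. For $p>m+2$, they follow from (f). □

**Proof** *of theorem 3.2.* The upper bounds follow from theorem 3.1, since $\mathcal C_q\subset\mathcal C_\infty$, and from theorem 3.3 with $\tau=0$. For the lower bounds take $Q=q$. Steps (a) to (e) prove part 1, and step (g) proves part 3.

For $p=q\ge3$, steps (c), (d) and (e) give $R_q\ge c/n$ and, if $\sigma>0$, $R_q\ge c(v/(n\ell))^\beta$. If $\sigma\ge1/n$, then $\ell\le C\log n$. If $\sigma<1/n$, then $(v/n)^\beta\le C/n$. In both cases $R_q\ge c\rho/\log n$. □

**Proof** *of corollary 3.4.* Estimate $P$ from half of the curves by a projection $\widehat P$ as in theorem 3.2, and let $\psi$ be an orthonormal basis of its range. On the other half, average $Y_{i1}Y_{i2}\psi_k(T_{i1})\psi_l(T_{i2})$. This estimates $\langle\Gamma\psi_k,\psi_l\rangle$ without bias and with variance at most $C/n$. Since $\Gamma=P\Gamma P$, we have $\|\widehat P\Gamma\widehat P-\Gamma\|_{\mathcal H}\le C\|\widehat P-P\|_{\mathcal H}$. The upper bound follows.

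Conversely, an estimate $\widehat\Gamma$ may be assumed symmetric. By the first inequality in (7), or trivially if $\|\widehat\Gamma-\Gamma\|_{\mathcal H}>1/(2L)$, its leading projection is within $C\|\widehat\Gamma-\Gamma\|_{\mathcal H}$ of $P$. The risk for $\Gamma$ is therefore at least $cR_q$. Comparing a Gaussian process $Z$ of rank $q$ with $(1+cn^{-1/2})Z$ gives the bound $c/n$. □
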